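# On the Convergence Speed of Gaussian Belief Propagation with Varying Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Node regularization makes Gaussian belief propagation converge to the exact marginal means, but strong regularization makes it slow. Kamper et al. (2020) suggested two remedies: varying the regularization between iterations, and using several regularization parameters. We determine what these remedies can achieve in the worst case. Let the precision matrix have eigenvalues in $[\sigma,L]$, and let its diagonal blocks have eigenvalues in $[\alpha,\beta]\subseteq[2\sigma,L-\sigma]$, where $\kappa=L/\sigma\ge4$. Consider a relative residual $\epsilon$ that is polynomially small in $1/\kappa$. With one varying nonnegative parameter, the optimal number of iterations is of order $\sigma^{-1}\sqrt{L\beta}\,\log(1/\epsilon)$. With $g\le(\beta-\alpha)/(2\sigma)$ varying parameters of either sign, it is of order $\sigma^{-1}\sqrt{L(\beta-\alpha)/g}\,\log(1/\epsilon)$. For $g>1$ we assume univariate nodes and an assignment of parameters that respects the symmetries of the precision matrix. In particular, no rule for varying a single parameter improves on order $\kappa\log(1/\epsilon)$ for all models, even if the rule knows the solution. The lower bounds rest on an inequality for polynomials that are small under many shifts at once. The upper bounds use an accelerated cycle of step sizes that tolerates non-commuting perturbations.

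**Keywords:** belief propagation, Gaussian distributions, regularization, iteration complexity, lower bounds

## 1. Introduction

This paper concerns the number of message-passing iterations needed to find the marginal means of a Gaussian vector with precision matrix $\mathbf S:k\times k$ and potential vector $\boldsymbol b:k\times1$. The variables are divided into clusters, which form the nodes of a Markov graph (MG). The means solve $\mathbf S\boldsymbol\mu=\boldsymbol b$.

Gaussian belief propagation (GaBP) gives the exact means when it converges. It converges under diagonal dominance (Weiss and Freeman, 2001) and under walk-summability (Malioutov et al., 2006). For general $\mathbf S$, Johnson et al. (2009) enforce convergence by diagonal loading inside a double loop. Kamper et al. (2018) instead penalize, with weight $\lambda$, the distance of each variable from its previous posterior mean.

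Kamper et al. (2020) extend this node regularization to clusters of any size and call the algorithm sGaBP-m. They prove convergence for large $\lambda$, at the rate $1-\sigma_{\min}/\lambda+\mathcal O(\lambda^{-2})$, where $\sigma_{\min}$ is the smallest eigenvalue of $\mathbf S$. To gain speed, they introduce a heuristic that changes $\lambda$ at every iteration. They also suggest that several parameters would give a further gain. Guarantees for both ideas are left open.

We bound what any such rule can achieve. Suppose that $\mathbf S$ has eigenvalues in $[\sigma,L]$, with $\kappa=L/\sigma\ge4$, and that its diagonal blocks have eigenvalues in $[\alpha,\beta]\subseteq[2\sigma,L-\sigma]$. The worst-case number of iterations needed for a relative residual $\epsilon$ is as follows.

| Regularization | Iterations divided by $\log(1/\epsilon)$ |
|---|---|
| One constant nonnegative parameter | $\Omega(L/\sigma)$ |
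| One varying nonnegative parameter | $\Theta(\sqrt{L\beta}/\sigma)$ |
| $g$ varying parameters of either sign, $g\le(\beta-\alpha)/(2\sigma)$ | $\Theta(\sqrt{L(\beta-\alpha)/g}/\sigma)$ |

The table refers to the Euclidean norm and $\epsilon\le\kappa^{-100}$, an exponent that we have not optimized. In the maximum norm, with zero initial means, the lower bounds hold for every $\epsilon\le1/16$. For $g>1$, the last row assumes univariate nodes and that variables exchanged by a symmetry of $\mathbf S$ share a parameter.

There are three consequences. First, a single parameter cannot improve on order $\kappa$ in general. This covers the heuristic of Kamper et al. (2020) and every other adaptive rule, and it persists for matrices with unit diagonal when the nodes are multivariate. Second, for univariate nodes and unit diagonal, varying a nonnegative parameter gains a factor of order at least $\sqrt L$ over keeping it constant, in the worst case. Third, $g$ parameters gain a factor of order exactly $\sqrt g$. When $\beta-\alpha$ is comparable to $L$, it therefore takes order $\kappa$ parameters to reach the $\sqrt\kappa$ rate of Chebyshev iteration.

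The closest earlier work concerns step sizes. Acceleration by step sizes alone goes back to Young (1953), and stable orderings of the steps to Lebedev and Finogenov (1971). Agarwal et al. (2021) bound the effect of additive noise under these orderings. They also show that restricting the longest step gives a partially accelerated rate, which has the form of our upper bound. Their steps are scalars. Ours are matrices that do not commute with $\mathbf S$, and we design a different cycle to obtain the rate without loss. Pasechnyuk-Vilensky and Takáč (2026) study Hessian perturbations of Chebyshev recurrences in which momentum is allowed. Within message passing, Rebeschini and Tatikonda (2017) obtain a square-root acceleration for consensus by tuning min-sum splitting. Our lower bounds show that a single node-regularization parameter has no such guarantee on general Gaussian models.

The paper is organized in the following way:

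1. Section 2. We define the algorithm and the schedules.
2. Section 3. We construct a hard model and prove the lower bounds.
3. Section 4. We construct schedules that attain the bounds for varying regularization.
4. Section 5. We discuss the scope of the results.

## 2. Preliminaries

This section fixes the notation and records two classical inequalities.

### 2.1. Terminology

A *model* consists of $\mathbf S$, $\boldsymbol b$ and a division of the variables into clusters. The block of $\mathbf S$ for clusters $i$ and $j$ is $\mathbf S_{ij}$, and $\mathbf D$ is the block-diagonal matrix with blocks $\mathbf S_{ii}$. Let $\mathcal M$ be the class of models with
$$\sigma\mathbf I\preceq\mathbf S\preceq L\mathbf I,\qquad \alpha\mathbf I\preceq\mathbf D\preceq\beta\mathbf I .$$
Throughout, $\kappa=L/\sigma\ge4$, $2\sigma\le\alpha\le\beta\le L-\sigma$ and $w=\beta-\alpha$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A prime on a vector denotes its transpose.

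### 2.2. sGaBP-m with Varying Regularization

A *schedule* is a sequence of real diagonal matrices $\boldsymbol\Lambda^{(n)}$, $n\ge0$, with blocks $\boldsymbol\Lambda_i^{(n)}$. Start from $\mathbf Q_{ij}^{(0)}=\mathbf 0$, $\mathbf v_{ij}^{(0)}=\mathbf 0$ and a vector $\boldsymbol\mu^{(-1)}$. Iteration $n$ computes
$$
\begin{aligned}
\mathbf P_i^{(n)}&=\boldsymbol\Lambda_i^{(n)}+\mathbf S_{ii}+\sum_{j\ne i}\mathbf Q_{ji}^{(n)},\qquad \mathbf P_{ij}^{(n)}=\mathbf P_i^{(n)}-\mathbf Q_{ji}^{(n)},\\
\boldsymbol\mu_i^{(n)}&=[\mathbf P_i^{(n)}]^{-1}\Big[\boldsymbol\Lambda_i^{(n)}\boldsymbol\mu_i^{(n-1)}+\boldsymbol b_i+\sum_{j\ne i}\mathbf v_{ji}^{(n)}\Big],\\
\mathbf Q_{ij}^{(n+1)}&=-\mathbf S_{ji}[\mathbf P_{ij}^{(n)}]^{-1}\mathbf S_{ij},\\
\mathbf v_{ij}^{(n+1)}&=-\mathbf S_{ji}[\mathbf P_{ij}^{(n)}]^{-1}\big[\mathbf P_i^{(n)}\boldsymbol\mu_i^{(n)}-\mathbf v_{ji}^{(n)}\big].
\end{aligned}\tag{1}
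$$
With $\boldsymbol\Lambda^{(n)}=\lambda\mathbf I$ and $\boldsymbol\mu^{(-1)}=\boldsymbol b$, this is Algorithm 1 of Kamper et al. (2020). Their heuristic uses $\boldsymbol\Lambda^{(n)}=\lambda^{(n)}\mathbf I$.

We only consider runs in which the inverses exist. The residual is $\mathbf r^{(n)}=\boldsymbol b-\mathbf S\boldsymbol\mu^{(n)}$, so $N\ge1$ iterations end with $\mathbf r^{(N-1)}$. A schedule assigns a sequence of real numbers to every variable, and we classify schedules by these sequences.

**Definition 1 (Schedules)** *A schedule has $g$ parameters if it assigns at most $g$ different sequences. It is symmetric if two variables receive the same sequence whenever a permutation of the variables that preserves $\mathbf S$ maps one to the other.*

Every one-parameter schedule is symmetric. So is every schedule that groups the variables by a label-independent property of $\mathbf S$, such as diagonal entries, degrees or row sums. The sequences themselves may depend on $\mathbf S$ and $\boldsymbol b$ in any way. A lower bound for all schedules on a fixed model therefore covers adaptive rules.

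### 2.3. Polynomial Inequalities

Let $\phi$ be a real polynomial of degree at most $N$ with $|\phi|\le1$ on $[0,\ell]$. The inequalities of Markov and Chebyshev (see Borwein and Erdélyi, 1995) give
$$|\phi'(x)|\le 2N^2/\ell\quad(0\le x\le\ell),\qquad |\phi(x)|\le(4x/\ell)^N\quad(x\ge\ell).\tag{2}$$

## 3. Lower Bounds for sGaBP-m

Consider variables with a common diagonal entry $y$ whose individual couplings are weak. Iteration $n$ multiplies a residual component with eigenvalue $x$ by approximately $1-x/(y+\lambda^{(n)})$. The product of these factors is $q(y-x)/q(y)$, where $q(z)=\prod_n(z+\lambda^{(n)})$. Variables that share a parameter share $q$, so one polynomial has to serve many values of $y$. We turn this observation into a proof in the following steps:

- Section 3.1. We bound the degree of such a polynomial.
- Section 3.2. We construct the model.
- Section 3.3. We show that a successful run produces such polynomials.
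- Section 3.4. We deduce the lower bounds.

Section 3.5 adds an example for schedules without symmetry.

### 3.1. An Inequality for Shifted Polynomials

For $M=1$, the next lemma is the classical Chebyshev lower bound, up to its constant. What we need is the factor $\sqrt M$, wherever the points lie.

**Lemma 1** *Let $q\ne0$ be a real polynomial of degree at most $N$, where $N\ge1$, and let $\tau>0$. Let $y_1<\dots<y_M$ satisfy $y_{j+1}-y_j\ge\sigma$ and $y_M-y_1\le L-\sigma$. Suppose that*
$$|q(y_j-x)|\le e^{-\tau}|q(y_j)|\qquad\text{for all } j \text{ and all } x\in[\sigma,L].$$
*Then $N\ge\tau\sqrt{M\kappa}/21$.*

**Proof** Set $A=2N/L$ and consider the discounted running maximum
$$F(y)=\sup_{x\ge0}\{\log|q(y-x)|-Ax\}.$$
Apply (2) to $x\mapsto q(y_j-\sigma-x)$, with $\ell=L-\sigma\ge3L/4$. Since $\log(4s)\le3s/2$, we have $(4x/\ell)^N\le e^{Ax}$. Hence $F(y_j-\sigma)\le\log|q(y_j)|-\tau$, and
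$$F(y_j)-F(y_j-\sigma)\ge\tau.\tag{3}$$

We next smooth $F$. For a positive integer $\nu$, let
$$H(y)=\int_0^\infty q(y-x)^{2\nu}e^{-2\nu Ax}\,dx,\qquad F_\nu=\frac{\log H}{2\nu}.$$
Then $F_\nu\to F$ pointwise as $\nu\to\infty$. The function $H$ is a polynomial of degree at most $2\nu N$. It is positive on $\mathbb R$ and satisfies $H'+2\nu AH=q^{2\nu}\ge0$. Let $z_1,z_2,\dots$ be its zeros in the lower half-plane, of which there are at most $\nu N$ counted with multiplicity. Set
$$G(z)=A+\frac1\nu\sum_l\frac1{z-z_l}.$$
This function is holomorphic and bounded on the closed upper half-plane, where $\operatorname{Im}G\le0$. On the real line, $\operatorname{Re}G=A+F_\nu'\ge0$, so $\operatorname{Re}G\ge0$ on the whole half-plane. Thus $G$ takes values in a quadrant, and $W=\mathrm iG^2$ has nonnegative real part.

We apply to $W$ the standard harmonic-function argument for Kolmogorov's weak-type inequality (see Koosis, 1998). For $s>0$, the bounded harmonic function
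$$U=\operatorname{Re}\frac W{W+s^2}$$
satisfies $0\le U\le|G|^2/s^2$, and $U\ge1/2$ wherever $|G|\ge s$.

Let $J$ be an interval of length $L$ containing $E=\bigcup_j[y_j-\sigma,y_j]$. Let $z_*$ lie at height $L/2$ above the midpoint of $J$. Then $|G(z_*)|\le4N/L$, and the Poisson kernel at $z_*$ is at least $1/(\pi L)$ on $J$. The Poisson formula for $U(z_*)$ gives
$$\big|\{y\in J:|G(y)|\ge s\}\big|\le\frac{32\pi N^2}{Ls^2}.$$
Since $|E|=M\sigma$,
$$\int_EF_\nu'\le\int_E|G|\le\int_0^\infty\min\Big\{M\sigma,\frac{32\pi N^2}{Ls^2}\Big\}\,ds=2N\sqrt{32\pi M/\kappa}.$$
By (3), the limit of the left side as $\nu\to\infty$ is at least $M\tau$. The result follows from $2\sqrt{32\pi}<21$. ■

### 3.2. Construction of the Model

Fix $0<\epsilon\le1/16$ and set
$$N_0=\lceil\kappa\log(1/\epsilon)\rceil,\qquad R=4N_0^3+1,\qquad\theta=\frac1{2\kappa R}.$$
Let $m$ be the smallest power of two with $m\ge10^3R^2N_0\theta^{-5}$. We define the following:

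1. $\mathcal X$ consists of $R$ equally spaced points in $[\sigma,L]$, including the endpoints.
2. For $0\le j<\lfloor w/(2\sigma)\rfloor$, *cell* $j$ consists of the points $\alpha+2\sigma j+\sigma i/R$, $0\le i<R$. The set $\mathcal Y\subset[\alpha,\beta]$ consists of these cells and the point $\beta$. Note that $|\mathcal Y|\le\kappa R$.
3. Index $m$ variables by the group $\mathbb Z_2^{\log_2m}$. Choose distinct characters $\boldsymbol\chi_x\in\{-1,1\}^m$ of this group, one for each $x\in\mathcal X$. They are mutually orthogonal.
4. For $y\in\mathcal Y$, set
$$\mathbf S_y=\bar y\,\mathbf I+\frac1m\sum_{x\in\mathcal X}(x-\bar y)\boldsymbol\chi_x\boldsymbol\chi_x',\qquad \bar y=\frac{my-\sum_{x\in\mathcal X}x}{m-R}.$$

We have $|\bar y-y|\le RL/(m-R)\le\sigma$, so $\bar y\in[\sigma,L]$. The matrix $\mathbf S_y$ satisfies $\mathbf S_y\boldsymbol\chi_x=x\boldsymbol\chi_x$, and its remaining eigenvalues equal $\bar y$. It is invariant under translations of the group. Its diagonal entries equal $y$, and its other entries are at most $RL/m$ in absolute value.

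The model has univariate nodes and one independent *component* for every $(y,x)\in\mathcal Y\times\mathcal X$. This component has precision matrix $\mathbf S_y$ and potential vector $\boldsymbol\chi_x$. The model belongs to $\mathcal M$ and has at most $(\kappa\log(1/\epsilon))^C$ variables.

### 3.3. Reduction to Polynomials

Consider $N\le N_0$ iterations of a symmetric schedule, started at $\mathbf 0$ or at $\boldsymbol b$. Translations within a component preserve $\mathbf S$, as do exchanges of components with the same $y$. All variables with diagonal entry $y$ therefore receive the same sequence $\lambda_y^{(n)}$.

Fix $y$ and write $h_n=y+\lambda_y^{(n)}$. We call $y$ *regular* if $|h_n|\ge\theta L$ for $0\le n<N$.

By translation invariance and linearity in $\boldsymbol b$, the posterior mean on component $(y,x)$ is always a multiple of $\boldsymbol\chi_x$. Write its residual as $e_n(x)\boldsymbol\chi_x$. The first posterior mean is $c_0\boldsymbol\chi_x$, where $c_0=1/h_0$ or $c_0=(1+\lambda_y^{(0)})/h_0$, according to the start. Hence $e_0(x)=1-c_0x$. We call $x\in\mathcal X$ *good* if
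$$|1-c_0x|\ge\theta\qquad\text{and}\qquad|h_n-x|\ge\theta L\quad(1\le n<N).$$

The next lemma controls the message terms for schedules of either sign (for a proof see Appendix A).

**Lemma 2** *If $y$ is regular and $x$ is good, then*
$$|e_{N-1}(x)|\ge\frac12\,|1-c_0x|\prod_{n=1}^{N-1}\Big|1-\frac x{h_n}\Big|.$$

We call the run *successful* in either of the following cases:

- (S1) It starts at $\mathbf 0$, and $\|\mathbf r^{(N-1)}\|_\infty\le\epsilon\|\boldsymbol b\|_\infty$.
- (S2) It starts at $\mathbf 0$ or $\boldsymbol b$, we have $\epsilon\le\kappa^{-100}$, and $\|\mathbf r^{(N-1)}\|\le\epsilon\|\boldsymbol b\|$ in the maximum norm or the Euclidean norm.

Let $q_y(z)=\prod_n(z+\lambda_y^{(n)})$. The product is over $0\le n<N$ in case (S1) and over $1\le n<N$ in case (S2).

**Lemma 3** *If a run with $N\le N_0$ is successful and $y$ is regular, then $|q_y(y-x)|\le\sqrt\epsilon\,|q_y(y)|$ for all $x\in[\sigma,L]$.*

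**Proof** Let $\phi(x)=q_y(y-x)/q_y(y)$, and let $\|\phi\|$ be its maximum modulus on $[\sigma,L]$.

The spacing of $\mathcal X$ exceeds $4\theta L$, so each condition $|h_n-x|\ge\theta L$ excludes at most one point. The same holds for $|1-c_0x|\ge\theta$. Indeed, if $x_1<x_2$ both violate it, then $c_0x_2>1/2$ and $c_0(x_2-x_1)<2\theta$, so $x_2-x_1<4\theta L$.

At most $N$ points of $\mathcal X$ are therefore not good, and every point of $[\sigma,L]$ lies within $N$ spacings of a good one. By (2),
$$\|\phi\|\le\max_{x\text{ good}}|\phi(x)|+\frac{2N^3}{R-1}\|\phi\|,\qquad\text{so}\qquad\|\phi\|\le2\max_{x\text{ good}}|\phi(x)|.$$

In case (S1), Lemma 2 gives $\|\phi\|\le4\epsilon\le\sqrt\epsilon$.

In case (S2), there are at most $\kappa R^2$ components, so $|e_{N-1}(x)|\le\epsilon R\sqrt\kappa$. Lemma 2 gives
$$\|\phi\|\le8\kappa^{3/2}R^2\epsilon\le12800\,\kappa^{15/2}\log^6(1/\epsilon)\,\epsilon\le\sqrt\epsilon .$$
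Here we used $R\le40\kappa^3\log^3(1/\epsilon)$, $\kappa\ge4$ and $\epsilon\le\kappa^{-100}$. ■

### 3.4. Overall Lower Bound

**Theorem 1** *Let $0<\epsilon\le1/16$ and consider the model of Section 3.2. If $N$ iterations of a symmetric schedule satisfy (S1) or (S2), then*
$$N\ge\frac{\Phi}{168}\log\frac1\epsilon,$$
*where $\Phi$ may be taken as follows:*

1. *$\Phi=\sqrt{Lw/g}/\sigma$ if the schedule has $g\le w/(2\sigma)$ parameters.*
2. *$\Phi=\sqrt{L\beta}/\sigma$ if the schedule is nonnegative, with any number of parameters.*
3. *$\Phi=\kappa$ if the schedule is nonnegative and does not depend on $n$.*

**Proof** Since $\Phi\le\kappa$, we may assume $N\le N_0$. Set $\tau=\frac12\log(1/\epsilon)$.

For part 1, the run uses at most $gN\le N_0^2<R$ parameter values. Since $2\theta L=\sigma/R$, each value $\lambda$ has $|y+\lambda|<\theta L$ for at most one point $y$ of a cell. Every cell therefore contains a regular point, and we choose one from each cell. The chosen points are more than $\sigma$ apart. Some number
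$$M\ge\frac{\lfloor w/(2\sigma)\rfloor}g\ge\frac w{4g\sigma}$$
of them share a sequence, and hence a polynomial $q_y$. Lemmas 3 and 1 give $N\ge\tau\Phi/42$.

For part 2, the point $\beta$ is regular because $h_n\ge2\sigma$. Let $q=q_\beta$, and let sums run over the factors of $q$. Lemma 3 with $x=\sigma$ gives
$$\tau\le-\sum_n\log(1-\sigma/h_n)\le2\sum_n\sigma/h_n.$$
For $y\in[\beta,2\beta]$ it follows that
$$\log\frac{q(y)}{q(y-\sigma)}\ge\sum_n\frac\sigma{y+\lambda_\beta^{(n)}}\ge\sum_n\frac\sigma{2h_n}\ge\frac\tau4 .$$
Now let $x\in[\sigma,L]$, and note that $q$ is positive and nondecreasing on $(0,\infty)$. If $y-x\ge\beta-\sigma$, then $|q(y-x)|\le q(y-\sigma)\le e^{-\tau/4}q(y)$. Otherwise $y-x\in[\beta-L,\beta-\sigma]$, and Lemma 3 gives $|q(y-x)|\le e^{-\tau}q(\beta)\le e^{-\tau}q(y)$.

Lemma 1 thus applies, with $\tau/4$ in place of $\tau$, to the points $\beta+j\sigma$, $0\le j\le\lfloor\beta/\sigma\rfloor$. It gives $N\ge\tau\Phi/84$.

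For part 3, all the $h_n$ for $y=\beta$ equal one number $h$. One of $|1-\sigma/h|$ and $|1-L/h|$ is at least $(\kappa-1)/(\kappa+1)$. Lemma 3 gives
$$\tau\le N\log\frac{\kappa+1}{\kappa-1}\le\frac{2N}{\kappa-1},$$
which implies the claim. ■

With multivariate nodes, neither connectivity nor standardizing the variables removes the obstruction.

**Corollary 1** *Let $\kappa\ge5$ and $\epsilon\le\kappa^{-100}$. There is a model with condition number $\kappa$, unit diagonal and a connected MG with the following property. Every one-parameter schedule, started at $\mathbf 0$ or $\boldsymbol b$, needs at least $\kappa\log(1/\epsilon)/300$ iterations to reach $\|\mathbf r^{(N-1)}\|_2\le\epsilon\|\boldsymbol b\|_2$.*

**Proof** Take $\alpha=2\sigma$, $\beta=L-\sigma$ and $g=1$, so that $\Phi\ge\sqrt{2/5}\,\kappa$. Let cluster $i$ contain the variable with index $i$ from every component. All blocks $\mathbf S_{ij}$ are diagonal, so (1) separates into the univariate runs considered in Theorem 1.

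The graph of $\mathbf S_y$ is connected, because $\mathbf S_y$ has a simple eigenvalue whose eigenvector has no zero entry. Hence the new MG is connected.

The blocks $\mathbf S_{ii}$ are all equal, and an orthogonal change of basis makes their diagonal constant (Horn, 1954). Applying it within every cluster commutes with (1) for one-parameter schedules and preserves Euclidean norms. Finally, choose the scale of $\sigma$ and $L$ so that the constant diagonal equals one. ■

### 3.5. An Example without Symmetry of the Schedule

For nonnegative regularization, the order $\kappa$ already occurs with four variables, even if each has its own sequence.

**Proposition 1** *Let $0<\sigma<1$, $\mathbf S=(4+\sigma)\mathbf I_4-\mathbf 1\mathbf 1'$ and $\boldsymbol b=\sigma\mathbf 1$, with univariate nodes. Every nonnegative schedule, started at $\mathbf 0$ or $\boldsymbol b$, satisfies $\|\mathbf r^{(n)}\|_\infty\ge(1-\sigma)^{n+2}\|\boldsymbol b\|_\infty$.*

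**Proof** By induction, $-1\le Q_{ij}^{(n)}\le0$, $P_{ij}^{(n)}\ge1$ and $P_i^{(n)}>0$. Let $y_n=1-(1-\sigma)^{n+2}$. We claim that
$$\mu_i^{(n-1)}\le y_{n-1}\qquad\text{and}\qquad v_{ji}^{(n)}-Q_{ji}^{(n)}y_n\le y_{n-1}.$$
This holds for $n=0$. If it holds for $n$, then $\Lambda_i^{(n)}(\mu_i^{(n-1)}-y_n)\le0$, and (1) gives
$$P_i^{(n)}(\mu_i^{(n)}-y_n)\le\sigma-(3+\sigma)y_n+3y_{n-1},$$
$$P_{ij}^{(n)}\big(v_{ij}^{(n+1)}-Q_{ij}^{(n+1)}y_{n+1}-y_n\big)\le\sigma-(3+\sigma)y_n+2y_{n-1}+y_{n+1}.$$
The second right side equals $-2\sigma^2(1-\sigma)^{n+1}$, and the first is smaller. This proves the claim. Finally, $\mathbf 1'\mathbf r^{(n)}=\sigma\sum_i(1-\mu_i^{(n)})\ge4\sigma(1-\sigma)^{n+2}$. ■

## 4. Schedules That Attain the Bounds

An iteration with very large regularization erases the history carried by the messages. The next iteration then adds approximately $(\boldsymbol\Lambda+\mathbf D)^{-1}\mathbf r$ to the means. These step matrices need not commute with $\mathbf S$, so it is not enough to choose a small residual polynomial. We need a cycle whose partial products are also controlled.

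### 4.1. A Cycle of Step Sizes

We define the following:

1. Let $\rho(s)=2-1/\log(e+s)$ and $\nu(s)=\int_0^s\rho$. For $l\ge1$, define $s_l$ by $\nu(s_l)=l$. Then $l/2\le s_l\le l$.
2. If $l=\sum_ja_j2^j$ in binary, let $\xi_l=\sum_ja_j2^{-j-1}$. This is the van der Corput sequence.
3. Let $K\ge4$ be a power of two. Set $t_l=s_l^2$ for $1\le l<K$, and $t_l=K^2/8$ for $K\le l<2K$. In both ranges $t_l\ge l^2/32$.

The cycle uses the step sizes $1/t_l$, $1\le l<2K$, in increasing order of $\xi_l$. Interleaving long and short steps dyadically follows the idea of Lebedev and Finogenov (1971). We replace their Chebyshev nodes by nodes with the slowly increasing density $\rho$, which gives extra damping at a constant cost.

For $l'<l$, the binary expansions give
$$|\xi_l-\xi_{l'}|\ge\frac1{2l},\qquad\frac1{2l}\le\xi_l\le1-\frac1{2l}.\tag{4}$$

A *window* is an open interval $I\subseteq(0,1)$ whose endpoints are multiples of $1/(2K)$. Its polynomial is
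$$\psi_I(x)=\prod_{l<2K:\ \xi_l\in I}(1-x/t_l).$$
Suppose that $I$ has length $T$. By (4), at most one index $l_*\le1/(2T)$ has $\xi_{l_*}\in I$. We call this index *exceptional*. The following lemma is proved in Appendix B.

**Lemma 4** *Let $0\le x\le K^2/16$. Then $|\psi_{(0,1)}(x)|\le(1+x)^{-1/2}$. Moreover, for every window $I$ of length $T$,*
$$(1+x)|\psi_I(x)|\le\begin{cases}CT^{-9/4}&\text{if }I\text{ has no exceptional index},\\ CT^{-17/4}\,l_*^{-2}&\text{if }I\text{ has the exceptional index }l_*.\end{cases}$$

### 4.2. Stability of the Cycle

**Lemma 5** *There is an absolute constant $\delta_0\in(0,1]$ with the following property. Let $\mathbf A$ be symmetric with eigenvalues in $[x_0,K^2/16]$, where $x_0>0$, and let $\|\boldsymbol\Gamma_l\|_2\le\delta_0$ for all $l$. Let $\mathbf E$ be the product, in the order of the cycle, of the matrices*
$$\mathbf I-\frac{\mathbf A}{t_l}+\frac{\mathbf A^{1/2}\boldsymbol\Gamma_l\mathbf A^{1/2}}{t_l^2}.$$
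*Then $\|\mathbf E\|_2\le1-\dfrac{x_0}{4(1+x_0)}$.*

**Proof** Expand the product according to the set $\mathcal F$ of indices at which the last summand is chosen. The empty set gives $\psi(\mathbf A)$, where $\psi=\psi_{(0,1)}$. A set with $r\ge1$ elements cuts $(0,1)$, at the points $\xi_l$ with $l\in\mathcal F$, into windows $I_0,\dots,I_r$.

Let $\boldsymbol\Omega=[\mathbf A(\mathbf I+\mathbf A)^{-1}]^{1/2}$, and let $m_I$ be the maximum of $(1+x)|\psi_I(x)|$ on $[0,K^2/16]$. An inner window contributes $\mathbf A\psi_I(\mathbf A)$, which has norm at most $m_I$. An outer window contributes $\mathbf A^{1/2}\psi_I(\mathbf A)$, which is $\boldsymbol\Omega$ times a function of $\mathbf A$ of norm at most $m_I$. The term for $\mathcal F$ is therefore $\boldsymbol\Omega\mathbf X_{\mathcal F}\boldsymbol\Omega$, where
$$\|\mathbf X_{\mathcal F}\|_2\le\prod_{l\in\mathcal F}\frac{32^2\delta_0}{l^4}\prod_{j=0}^rm_{I_j}.\tag{5}$$

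To bound the last product, we make three observations.

1. For any set $\mathcal G$ of indices, the lengths $T$ of its windows satisfy $\prod T^{-1}\le\prod_{l\in\mathcal G}4l$. To see this, remove the largest index $l$ and use induction. By (4), the two adjacent lengths satisfy
$$\frac1{T_-T_+}=\frac{T_-^{-1}+T_+^{-1}}{T_-+T_+}\le\frac{4l}{T_-+T_+}.$$
2. If an exceptional index cuts a window of length $T$ into lengths $T_-$ and $T_+$, then $T^{-17/4}\le(T_-T_+)^{-9/4}$.
3. By (4), $I_0$ has no exceptional index. If a window with left endpoint $\xi_l$ has the exceptional index $l_*$, then $l_*<l$. This also follows from (4), since $0<\xi_{l_*}-\xi_l<T\le1/(2l_*)$.

Let $\mathcal F_*$ be the set of exceptional indices of $I_0,\dots,I_r$. Apply Lemma 4, then observation 2, and then observation 1 with $\mathcal G=\mathcal F\cup\mathcal F_*$. We obtain
$$\prod_{j=0}^rm_{I_j}\le C^r\prod_{l\in\mathcal F}l^{9/4}\prod_{l_*\in\mathcal F_*}l_*^{1/4}\le C^r\prod_{l\in\mathcal F}l^{5/2},$$
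where the last step uses observation 3. By (5), the matrix $\mathbf X=\sum_{\mathcal F\ne\emptyset}\mathbf X_{\mathcal F}$ satisfies
$$\|\mathbf X\|_2\le\prod_{l\ge1}(1+C\delta_0l^{-3/2})-1\le\frac14$$
for a sufficiently small absolute $\delta_0$.

We now have $\mathbf E=\psi(\mathbf A)+\boldsymbol\Omega\mathbf X\boldsymbol\Omega$. Let $\boldsymbol\Psi=|\psi|^{1/2}(\mathbf A)$. For unit vectors $\mathbf a_1$ and $\mathbf a_2$, the Cauchy–Schwarz inequality gives
$$|\mathbf a_1'\mathbf E\mathbf a_2|\le\|\boldsymbol\Psi\mathbf a_1\|_2\|\boldsymbol\Psi\mathbf a_2\|_2+\tfrac14\|\boldsymbol\Omega\mathbf a_1\|_2\|\boldsymbol\Omega\mathbf a_2\|_2\le\big\|\boldsymbol\Psi^2+\tfrac14\boldsymbol\Omega^2\big\|_2.$$
Finally, $|\psi(x)|\le(1+x)^{-1/2}\le1-\frac x{2(1+x)}$. Hence $\boldsymbol\Psi^2+\frac14\boldsymbol\Omega^2\preceq\mathbf I-\frac14\boldsymbol\Omega^2$, which gives the bound. ■

### 4.3. Overall Convergence Speed

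**Theorem 2** *Consider any model with $\sigma\mathbf I\preceq\mathbf S\preceq L\mathbf I$, with nodes of arbitrary size, and any start with $\mathbf r^{(-1)}\ne\mathbf 0$. Let $\mathbf B$ be a diagonal matrix with $\mathbf 0\preceq\mathbf D-\mathbf B\preceq\delta\mathbf I$, where $0\le\delta\le L$. For every $0<\epsilon<1$, there is a schedule $\boldsymbol\Lambda^{(n)}=t^{(n)}\mathbf I-\mathbf B$, with all $t^{(n)}>0$, that achieves $\|\mathbf r^{(N-1)}\|_2\le\epsilon\|\mathbf r^{(-1)}\|_2$ with*
$$N\le C\,\frac{\sqrt{L(\sigma+\delta)}}\sigma\,\log\frac\kappa\epsilon .$$
*All matrices inverted during the run are positive definite.*

**Proof** Set $a=\sigma+\delta/\delta_0$. Let $K$ be the smallest power of two with $K\ge\max\{4,4\sqrt{L/a}\}$. For even $n$, let $t^{(n)}$ be a large number $t_\infty$. For odd $n$, let $t^{(n)}$ run through the values $at_l$ in the order of the cycle. Repeat the cycle $\lceil(8a/\sigma)\log(2\sqrt\kappa/\epsilon)\rceil$ times. Each cycle takes fewer than $4K$ iterations. Since $a\le CL$ and $a\le C(\sigma+\delta)$, the total $N$ satisfies the stated bound.

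Let $t_\infty\to\infty$, with the model and $N$ fixed. Suppose that the means and messages entering an even iteration $n$ remain bounded, as they do for $n=0$. By (1), up to errors $\mathcal O(1/t_\infty)$,
$$\boldsymbol\mu^{(n)}=\boldsymbol\mu^{(n-1)},\qquad\mathbf Q_{ij}^{(n+1)}=\mathbf 0,\qquad\mathbf v_{ij}^{(n+1)}=-\mathbf S_{ji}\boldsymbol\mu_i^{(n-1)}.$$
The matrices inverted in iteration $n$ are $t_\infty\mathbf I+\mathcal O(1)$. Those inverted in iteration $n+1$ tend to the blocks of $at_l\mathbf I+\mathbf D-\mathbf B\succ\mathbf 0$. All outputs therefore remain bounded, which continues the induction, and
$$\boldsymbol\mu^{(n+1)}=\boldsymbol\mu^{(n-1)}+(at_l\mathbf I+\mathbf D-\mathbf B)^{-1}\mathbf r^{(n-1)}+\mathcal O(1/t_\infty).$$

Set $\mathbf A=\mathbf S/a$ and $\boldsymbol\Delta=(\mathbf D-\mathbf B)/a$. In the limit, this step multiplies $\mathbf S^{-1/2}\mathbf r$ by
$$\mathbf I-\mathbf A^{1/2}(t_l\mathbf I+\boldsymbol\Delta)^{-1}\mathbf A^{1/2}.$$
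This is the matrix of Lemma 5 with $\boldsymbol\Gamma_l=t_l\boldsymbol\Delta(t_l\mathbf I+\boldsymbol\Delta)^{-1}$, and $\|\boldsymbol\Gamma_l\|_2\le\delta/a\le\delta_0$.

Taking $x_0=\sigma/a\le1$, each cycle multiplies $\|\mathbf S^{-1/2}\mathbf r\|_2$ by at most $1-\sigma/(8a)$. The limiting final residual thus has norm at most $\frac\epsilon2\|\mathbf r^{(-1)}\|_2$. Every sufficiently large finite $t_\infty$ gives the claim. ■

Apart from $t_\infty$, which need only be large enough for the given model and start, the numbers $t^{(n)}$ depend only on $\sigma$, $L$ and $\delta$.

**Corollary 2** *Let $\epsilon\le\kappa^{-100}$, start at $\mathbf 0$, and require $\|\mathbf r^{(N-1)}\|_2\le\epsilon\|\boldsymbol b\|_2$. Up to absolute constant factors, the worst case over $\mathcal M$ of the smallest achievable $N$ is:*

1. *$\sigma^{-1}\sqrt{L\beta}\,\log(1/\epsilon)$ for nonnegative one-parameter schedules, and also for all nonnegative symmetric schedules.*
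2. *$\sigma^{-1}\sqrt{Lw/g}\,\log(1/\epsilon)$ for symmetric schedules with $g\le w/(2\sigma)$ parameters. Here the nodes are arbitrary if $g=1$ and univariate if $g>1$.*

**Proof** The lower bounds are given by Theorem 1. For the upper bounds, apply Theorem 2. In part 1, take $\mathbf B=\mathbf 0$ and $\delta=\beta$.

In part 2, take $\delta=w/g\ge2\sigma$. If $g=1$, let $\mathbf B=\alpha\mathbf I$. If $g>1$, divide $[\alpha,\beta]$ into $g$ equal intervals, and let the $i$th entry of $\mathbf B$ be the left endpoint of the interval containing $s_{ii}$. The resulting schedule is symmetric and has $g$ parameters. ■

## 5. Conclusion and Further Research

We have determined the worst-case speed of varying node regularization, up to constants, for the classes of schedules in Corollary 2. The limiting factor is that regularization is added to the diagonal blocks. A parameter value that gives one variable a very long step cannot do the same for a variable with a different diagonal entry. This is a limitation of the algorithm, since Chebyshev iteration solves the same systems at the $\sqrt\kappa$ rate.

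The results also show how to avoid the limitation. If each cluster is first whitened, so that $\mathbf D=\mathbf I$, then Theorem 2 applies with $\mathbf B=\mathbf I$ and $\delta=0$. One parameter with values in $(-1,\infty)$ then attains the square root of the condition number of the whitened matrix. By part 2 of Theorem 1, the negative values cannot be dispensed with.

Several questions remain open. We do not know whether symmetry can be dropped from Theorem 1 when there is more than one parameter. The degrees in our hard model grow polynomially, and the bounds for parameters of either sign may differ on graphs of bounded degree. Finally, our results concern the means only. The schedules of Section 4 repeatedly erase the precision messages, so marginal precisions would have to be approximated in a separate run.

## Appendix A. Proof of Lemma 2

**Proof** We work on component $(y,x)$, with matrix entries $s_{ij}$. Set $\Delta_i^{(n)}=\mu_i^{(n)}-\mu_i^{(n-1)}$ and
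$$u_{ji}^{(n)}=v_{ji}^{(n)}-Q_{ji}^{(n)}\mu_i^{(n-1)}+s_{ij}\mu_j^{(n-1)}.$$
Substitution in (1) gives the exact identities
$$P_i^{(n)}\Delta_i^{(n)}=r_i^{(n-1)}+\sum_{j\ne i}u_{ji}^{(n)},\qquad u_{ij}^{(n+1)}=\frac{s_{ij}}{P_{ij}^{(n)}}\Big[u_{ji}^{(n)}-Q_{ji}^{(n)}\Delta_i^{(n)}+s_{ij}\Delta_j^{(n)}\Big].\tag{6}$$
In particular, $u_{ij}^{(1)}=s_{ij}^2\mu_j^{(0)}/h_0$.

Let $\omega=RL/m$, which bounds the off-diagonal entries. Since $y$ is regular, induction on $n<N$ gives
$$|Q_{ji}^{(n)}|\le\frac{2\omega^2}{\theta L}\le\omega,\qquad|P_i^{(n)}-h_n|,\ |P_{ij}^{(n)}-h_n|\le\frac{2R^2L}{m\theta}\le\frac{\theta L}2.\tag{7}$$
All the denominators in (1) thus have modulus at least $\theta L/2$.

Write $\boldsymbol\mu^{(n)}-\boldsymbol\mu^{(n-1)}=\Delta_n\boldsymbol\chi_x$, so that $e_n=e_{n-1}-x\Delta_n$. Set
$$\gamma_n=m\max_{i\ne j}|u_{ij}^{(n)}|,\qquad\zeta=\frac{72R^2}{m\theta^3}\le\frac{\theta^2}{12N_0}.$$
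We prove by induction that $\gamma_n\le\zeta|e_{n-1}|$ for $1\le n<N$.

Since $x$ is good, $|c_0|\sigma\le1+|e_0|\le2|e_0|/\theta$. Hence
$$\gamma_1\le\frac{m\omega^2|c_0|}{\theta L}\le\frac{2R^2\kappa}{m\theta^2}|e_0|\le\zeta|e_0|.$$

Assume the bound for $n$. By (6) and (7), $|\Delta_n|\le4|e_{n-1}|/(\theta L)$ and
$$\Big|e_n-\Big(1-\frac x{h_n}\Big)e_{n-1}\Big|\le\Big(\frac{4R^2}{m\theta^3}+\frac{2\zeta}\theta\Big)|e_{n-1}|\le\frac{3\zeta}\theta|e_{n-1}|\le\frac\theta{4N_0}|e_{n-1}|.$$
Since $x$ is good, $|1-x/h_n|\ge|h_n-x|/(|h_n-x|+L)\ge\theta/2$. Therefore
$$|e_n|\ge\Big(1-\frac1{2N_0}\Big)\Big|1-\frac x{h_n}\Big|\,|e_{n-1}|\ge\frac\theta4|e_{n-1}|.\tag{8}$$
The second identity in (6) now gives
$$\gamma_{n+1}\le\frac{2R}\theta\Big(\frac{\gamma_n}m+2\omega|\Delta_n|\Big)\le\frac{18R^2}{m\theta^2}|e_{n-1}|\le\zeta|e_n|.$$
This completes the induction. The lemma follows by multiplying the first inequality of (8) over $1\le n<N$, since $(1-1/(2N_0))^{N_0}\ge1/2$. ■

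## Appendix B. Proof of Lemma 4

**Proof** We compare $\psi_I$ with the infinite product
$$f_I(x)=\prod_{l\ge1:\ \xi_l\in I}(1-x/s_l^2),$$
and we write $u=\sqrt x$.

*Step 1: comparison.* The indices with $\xi_l\in(j/K,(j+1)/K)$ are $l_0+Ki$, $i\ge1$, for some $0\le l_0<K$. They satisfy $\sum s_l^{-2}\le4\sum_i(Ki)^{-2}\le8/K^2$. For $x\le K^2/16$, their factors lie in $(0,1]$ and have product at least $1-8x/K^2\ge1/2$.

If this interval lies in $I$, it contributes exactly $1-8x/K^2$ to $\psi_I$. At most two such intervals meet $I$ only in part, and they contribute no factor to $\psi_I$. Hence
$$|\psi_I(x)|\le4|f_I(x)|,\qquad|\psi_{(0,1)}(x)|\le|f_{(0,1)}(x)|.$$

*Step 2: the full cycle.* Let $y=\nu(u)\ge u$. Since $\nu(s)/s$ is nondecreasing, $u/s_l$ lies between $1$ and $y/l$. Therefore
$$|f_{(0,1)}(x)|\le\prod_{l\ge1}\Big|1-\frac{y^2}{l^2}\Big|=\Big|\frac{\sin\pi y}{\pi y}\Big|\le(1+y^2)^{-1/2}\le(1+x)^{-1/2}.$$
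Here we bounded the product by $1-y^2$ when $y\le1$, and by $1/(\pi y)$ when $y\ge1$. This proves the first assertion.

*Step 3: counting.* We need the following form of the standard discrepancy estimate for the van der Corput sequence (see Kuipers and Niederreiter, 1974). For all $y\ge0$,
$$\big|\#\{1\le l\le y:\xi_l\in I\}-Ty\big|\le C\log(2+Ty).\tag{9}$$
To prove it, split $\{0,\dots,\lfloor y\rfloor\}$ into consecutive blocks whose lengths are distinct powers of two, longest first. A block of length $2^j$ is mapped onto a shifted grid of spacing $2^{-j}$, so its count differs from $2^jT$ by at most one. At most $C\log(2+Ty)$ blocks are longer than $1/T$. The others lie together in one dyadic block of length at most $2/T$, and contribute an error of at most two. This proves (9).

Let $\tilde f_I$ be $f_I$ with the exceptional factor removed, if there is one. Its factors have $s_l>h$, where $h=1/(4T)$. Let $n(s)$ count those with $s_l\le s$. By (9),
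$$n(s)=T\nu(s)+d(s),\qquad|d(s)|\le C\log(2+Ts).\tag{10}$$
With $z=Tu$, we will show that
$$(1+z^2)^2|\tilde f_I(x)|\le CT^{-1/4}.\tag{11}$$
For $s\ge h$, (10) gives $n(s)\le CTs$, and hence $\sum s_l^{-2}\le CT^2$. Thus $|\tilde f_I(x)|\le e^{Cz^2}$, which proves (11) for $z\le1$. From now on let $z\ge1$, so that $u\ge4h$ and $u\ge1$.

*Step 4: replacing the sum by an integral.* Let
$$\eta(s)=\log|1-u^2/s^2|,\qquad\tilde\eta=\max\{\eta,-\log(2z)\}.$$
Changing variables to $1-u^2/s^2$ gives $\int_0^\infty(\tilde\eta-\eta)\,ds\le\sqrt2\,u/z=\sqrt2/T$.

On $[h,2u]$, the modulus and total variation of $\tilde\eta$ are at most $C\log(e+z)$, and so is $|d|$. For $s\ge2u$, we have $|\tilde\eta'(s)|\le3u^2/s^3$. Integration by parts in the term containing $d$ therefore gives
$$\log|\tilde f_I(x)|\le\int_h^\infty\tilde\eta\,dn\le T\int_h^\infty\eta\rho\,ds+C\log^2(e+z).$$
Since $\eta\ge0$ on $(0,h]$, we may extend the last integral to $(0,\infty)$.

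*Step 5: damping.* The primitive of $\eta$ that vanishes at zero is
$$V(s)=(s+u)\log(s+u)+(s-u)\log|s-u|-2s\log s.$$
It increases up to $u/\sqrt2$ and then decreases to zero, so it is positive. By homogeneity, $V\ge cu$ on $[u/2,u]$. Since $\rho'(s)=1/((e+s)\log^2(e+s))$,
$$\int_0^\infty\eta\rho\,ds=-\int_0^\infty V\rho'\,ds\le-\frac{cu}{\log^2(e+u)}.$$
Set $b_T=\log(e/T)\ge1$. Then $\log(e+u)\le b_T\log(e+z)$, and so
$$\log\big[(1+z^2)^2|\tilde f_I(x)|\big]\le C\log^2(e+z)-\frac{cz}{b_T^2\log^2(e+z)}.$$
The right side is negative unless $z\le Cb_T^4$. In that range it is at most $C\log^2(2b_T)\le b_T/4+C$. This proves (11).

Finally, $1+x\le T^{-2}(1+z^2)$. Since $Tl_*\le1/2$, an exceptional factor has modulus at most
$$1+\frac{4x}{l_*^2}\le\frac{4(1+z^2)}{(Tl_*)^2}.$$
Combining these two bounds with (11) and Step 1 proves the second assertion. ■
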